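# Rows versus Columns in Linearizations of Context-Free Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift scheduling problem over $n$ periods whose legal shifts are given by a fixed context-free grammar has two known models with the same linear relaxation bound. Dantzig's set covering model has $O(n)$ rows and, in general, exponentially many columns. The grammar model has $O(n^2)$ rows and $O(n^3)$ columns. We study what lies between them. For one fixed linear grammar, we prove that the least number of rows in an exact linearization with at most $s$ columns is $\Theta(n^2/\log s)$ whenever $n^3\le s\le 2^{n/200}$. The same holds for linear programs that take the demands in their right-hand side and reproduce Dantzig's bound for all demands. When costs may be placed on And-nodes, no trade-off of this kind exists for the grammar $S_0\to S_0S_0\mid a$: every exact linearization with $2^{o(n)}$ columns has at least $1-o(1)$ times as many rows as the known one. The lower bounds allow arbitrary real coefficients and do not count bounds on variables as rows.

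**Keywords:** grammar constraints, polytope, extended formulations, lower bounds

## 1 Introduction

The rows and the columns of a linear program affect a solver in different ways. Columns can often be generated on demand, whereas the rows determine the order of the simplex basis. When a global constraint is linearized, it is therefore natural to ask how many rows can be saved by admitting more columns.

For context-free grammar constraints, two extremes are known. Pesant, Quimper, Rousseau, and Sellmann [13] proved that the linearization IP-CF from [4] has only integer corners, a property shared by formulations of other dynamic programs [11]. For a fixed grammar and $n$ variables, IP-CF has $O(n^2)$ rows and $O(n^3)$ columns. They concluded that the grammar model of shift scheduling is equivalent to Dantzig's model [6], which has one row per period and one column per shift.

In this study we show that no model combines the advantages of both. For a fixed linear grammar with costs on letters, an exact linearization with $s$ columns needs $\Omega(n^2/\log(ns))-O(n)$ rows. Thus $O(n^{2-\varepsilon})$ rows force $2^{\Omega(n^\varepsilon)}$ columns, for each $0<\varepsilon\le1$. For linear grammars, a simple construction attains the bound up to a constant factor when $n^3\le s\le2^{n/200}$. The objective of IP-CF also allows costs on And-nodes. With such costs, we show that for the grammar $S_0\to S_0S_0\mid a$ not even a fixed fraction of its rows can be saved without exponentially many columns.

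Earlier lower bounds measure other parameters. Extension complexity [16], studied for formal languages in [14] and recently determined up to logarithmic factors for spanning trees in [12], counts inequalities. In standard form these correspond to columns. It gives no bound on rows, since one row suffices when every word has a column. In [3], face counting was used to show that a polynomial-size formulation of the convex hull of two polytopes may need linearly many additional variables. The analogous count of basic solutions gives at best $\Omega(n/\log s)$ rows here. Set covering and flow models have been compared in [5, 15]. We know of no earlier superlinear lower bound on the rows needed to linearize a grammar constraint.

## 2 Basic Concepts

We first recall the polytopes associated with a grammar and then specify how the size of a linearization is counted. We write $[m]=\{1,\dots,m\}$, logarithms are binary, and $[\![\phi]\!]$ is $1$ if $\phi$ holds and $0$ otherwise.

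### 2.1 Grammar Polytopes

**Definition 1 (Word Polytope).** *Let $G=(\Sigma,N,P,S_0)$ be a context-free grammar with language $L_G$. For $w\in\Sigma^n$, let $y(w)_{p,a}=[\![w_p=a]\!]$. The* word polytope *$W_n(G)$ is the convex hull of the vectors $y(w)$ with $w\in L_G\cap\Sigma^n$. The grammar is* linear *if every right-hand side contains at most one non-terminal.*

For a grammar in Chomsky Normal Form, an *Or-node* is a non-terminal together with the interval of positions that it generates. An *And-node* is the application of a production to an Or-node, together with the point at which the interval is split. IP-CF has one non-negative variable per And-node and one conservation equation per Or-node. By [13, Theorem 2], its feasible region is the convex hull of the incidence vectors of parse trees. Its projection onto the letters is $W_n(G)$.

### 2.2 Linearizations

**Definition 2 (Linearization).** *A* linearization *of a non-empty polyhedron $X$ with $r$ rows and $s$ columns consists of a polyhedron*
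$$Q=\{z\in\mathbb R^s\mid Mz=b,\ l\le z\le u\},\qquad M\in\mathbb R^{r\times s},$$
*and an affine map $\pi$ with $\pi(Q)=X$. Entries of $l$ and $u$ may be infinite.*

*Remark 1.* An inequality other than a bound counts as one row and one slack column. Nothing is charged for $\pi$. Variables that are constant on $Q$ can be substituted out, so in our lower bounds we assume that there are none. Then $l_k<u_k$ for all $k$, and by averaging, some point of $Q$ satisfies all bounds strictly. Hence the affine hull of $Q$ is $\{z\mid Mz=b\}$.

The following lemma is the factorization argument of Yannakakis [16], adapted to bounded variables and keeping track of the rank of one factor. Non-negative factorizations with a restricted rank were studied in [10].

**Lemma 1.** *Consider a linearization of $X$ as in Remark 1. Let $g=(g_\rho)_{\rho\in\Lambda}$ be a finite family of affine functions that are non-negative on $X$, and whose linear parts have rank $\delta$. Suppose that for all $\rho,\rho'\in\Lambda$, some point of $X$ has $g_\rho=g_{\rho'}=0$. Then there are vectors $\alpha_1,\dots,\alpha_s\in\mathbb R^\Lambda_{\ge0}$ and functions $\zeta_k(z)=\pm z_k+\mathrm{const}$ such that:*

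*(a) $g(\pi(z))=\sum_k\zeta_k(z)\,\alpha_k$ whenever $Mz=b$;*

*(b) for every $x\in X$, the vector $g(x)$ is a non-negative combination of the $\alpha_k$;*

*(c) the $\alpha_k$ span a space of dimension at most $r+\delta$.*

*Proof.* Write $g(\pi(z))=Cz+c^0$, where $\operatorname{rank}C\le\delta$. Each $g_\rho\circ\pi$ has minimum $0$ on $Q$. By linear programming duality, there are a matrix $Y$ and non-negative matrices $\lambda,\mu$ with $C-YM=\lambda-\mu$ such that
$$g_\rho(\pi(z))=\sum_k\lambda_{\rho k}(z_k-l_k)+\sum_k\mu_{\rho k}(u_k-z_k)\qquad\text{whenever }Mz=b.$$
Here the multipliers of infinite bounds are zero and their terms are omitted.

Suppose that $\lambda_{\rho k}>0$ and $\mu_{\rho'k}>0$. At a point of $Q$ where both $g_\rho\circ\pi$ and $g_{\rho'}\circ\pi$ vanish, we would have $l_k=z_k=u_k$, which is excluded. So column $k$ is zero in at least one of $\lambda$ and $\mu$. Let $\alpha_k$ be column $k$ of the other matrix, and let $\zeta_k$ be $z_k-l_k$ or $u_k-z_k$ accordingly. If both columns are zero, take $\zeta_k=z_k$. This gives (a) and (b). Up to sign, the $\alpha_k$ are the columns of $C-YM$, which gives (c). □

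## 3 Linearization with Fewer Rows

For a linear grammar, rows can be saved by letting one column perform several derivation steps. This is the familiar idea behind table look-up in dynamic programming [2] and partial-path models in routing [8]. We use the standard normal form of linear grammars, in which all productions have the form $A\to aB$, $A\to Ba$, or $A\to a$.

**Theorem 1.** *Let $G$ be a linear grammar in this form with $W_n(G)\neq\emptyset$, and let $t\in[n]$. Then $W_n(G)$ has a linearization with $r\le|N|\,n\lceil n/t\rceil$ rows and at most $r|P|^t$ columns.*

*Proof.* A derivation of a word of length $n$ passes through states $(i,j,A)$ for $j=n,n-1,\dots,1$, where $A$ is to generate the $j$ letters starting at position $i$. Keep only the states for which $t$ divides $n-j$. There are at most $|N|\,n\lceil n/t\rceil$ of them.

From each kept state, draw one arc for every sequence of $\min(t,j)$ productions that can be applied to it while respecting the length $j$. The arc leads to the resulting kept state if $j>t$, and to a sink otherwise. It writes specified letters at specified positions. At most $|P|^t$ arcs leave each state.

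Let $Q$ be the set of unit flows from $(1,n,S_0)$ to the sink, described by one equation per kept state. Let $\pi(z)_{p,a}$ be the total flow on arcs that write $a$ at position $p$. The network is acyclic, so $Q$ is the convex hull of its source–sink paths. These correspond to the derivations, and therefore $\pi(Q)=W_n(G)$. □

## 4 The Mirror Polytope

We now show that Theorem 1 is optimal. The *mirror grammar* $G_0$ is the linear grammar over $\{0,1,\#\}$ with productions
$$S_0\to A\mid B,\quad A\to0A\mid1A\mid C,\quad B\to B0\mid B1\mid C,\quad C\to0C0\mid0C1\mid1C0\mid\#.$$
It generates the words that contain exactly one $\#$ and no two $1$s placed symmetrically about it. We omit the coordinates $y_{p,0}$, which are determined by the others.

Let $n\ge18$ and $m=\lfloor n/6\rfloor$. Position $2m+i+j$ lies halfway between positions $2i$ and $4m+2j$. Hence every word of length $n$ in the language satisfies
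$$g_{ij}(y):=2-y_{2i,1}-y_{4m+2j,1}-y_{2m+i+j,\#}\ \ge\ 0\qquad\forall\, i,j\in[m].\tag{1}$$

For $J\subseteq[m]$ and $\sigma\in\{2,\dots,2m\}$, let $w(J,\sigma)$ be the word of length $n$ with

- the letter $\#$ at position $2m+\sigma$,
- the letter $1$ at position $4m+2j$ for each $j\in J$,
- the letter $1$ at position $2i$ for each $i\in[m]$ with $\sigma-i\notin J$,

and $0$ elsewhere. Positions $2i$ and $4m+2j$ are symmetric about $\#$ exactly when $i+j=\sigma$, so this word is in the language. Let $f^{J,\sigma}\in\mathbb R^{[m]\times[m]}$ be its vector of slacks in (1). Then
$$f^{J,\sigma}(i,j)=[\![\sigma-i\in J]\!]+[\![j\notin J]\!]-[\![i+j=\sigma]\!],$$
and in particular
$$f^{J,\sigma}(i,j)=[\![\sigma-i\in J\setminus\{j\}]\!]\qquad\forall\, i\in[m],\ j\in J.\tag{2}$$

*Example 1.* For $n=18$, $J=\{1,3\}$, and $\sigma=4$, the word is $000100000\#00010001$. Its slacks for $i=1,2,3$ are $(1,2,0)$, $(0,0,0)$, and $(0,2,1)$.

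We need one counting lemma. A set $J$ of vertices of a directed graph is *closed* if every arc with tail in $J$ has its head in $J$. Let $H(J)$ denote the set of heads of arcs with tail in $J$.

**Lemma 2.** *For any real $t\ge0$, a directed graph on $m$ vertices without loops has at most $2^{m-t/2}$ closed sets $J$ with $|H(J)|\ge t$.*

*Proof.* Let $J$ be such a set. For each $v\in H(J)\subseteq J$, choose a parent in $J$ that has an arc to $v$. The cycles of the parent map are disjoint, and each has at least two vertices. Remove one vertex of each cycle from $H(J)$ and call the remaining set $U$. Then $|U|\ge t/2$.

Following parents from any vertex of $U$ eventually leads to $J\setminus U$. So, for every $U'\subseteq U$, the set of vertices reachable from $J\setminus U'$ contains $J$. It equals $J$ because $J$ is closed. Thus at least $2^{t/2}$ subsets have $J$ as their reachable set. Each of the $2^m$ subsets has only one reachable set, and the bound follows. □

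Our main result applies to the word polytope and to all its relaxations that enforce (1).

**Theorem 2.** *Let $n\ge18$ and $m=\lfloor n/6\rfloor$. Let $X$ be a polyhedron that contains $W_n(G_0)$ and satisfies (1). Every linearization of $X$ with $r$ rows and $s$ columns has*
$$r\ \ge\ \frac{m^2}{4\log(4ms)}-4m.$$

*Proof.* We apply Lemma 1 to the functions $g_{ij}$. They involve fewer than $4m$ coordinates, so $\delta\le4m$. Given $(i,j)$ and $(i',j')$, take $J=\{j,j'\}$ and choose $\sigma$ different from the at most four sums of an element of $\{i,i'\}$ and an element of $J$. This is possible because $2m-1\ge5$. By (2), both functions vanish at $w(J,\sigma)$.

We obtain non-negative vectors $\alpha_1,\dots,\alpha_s$, indexed by $[m]\times[m]$, that span a space of dimension at most $r+4m$. Say that $\alpha_k$ *fits* $(J,\sigma)$ if its support is contained in that of $f^{J,\sigma}$. By Lemma 1(b), each $f^{J,\sigma}$ is a non-negative combination of vectors that fit $(J,\sigma)$. Define
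$$R_k(J):=\{i\in[m]\mid\alpha_k(i,j)>0\text{ for some }j\in J\},\qquad t:=2\log(4ms).$$
We shall find $m^2/(2t)$ linearly independent vectors among the $\alpha_k$.

*Step 1: Choosing $J$.* Fix $k$ and $\sigma$. Form the directed graph on $[m]$ with an arc $j\to j'$ whenever $j\ne j'$, $\sigma-j'\in[m]$, and $\alpha_k(\sigma-j',j)>0$. This graph does not depend on $J$.

Suppose that $\alpha_k$ fits $(J,\sigma)$. By (2), if $j\in J$ and $\alpha_k(i,j)>0$, then $\sigma-i\in J\setminus\{j\}$. Hence $J$ is closed and $H(J)=\{\sigma-i\mid i\in R_k(J)\}$. By Lemma 2, there are at most $2^{m-t/2}=2^m/(4ms)$ sets $J$ such that $\alpha_k$ fits $(J,\sigma)$ and $|R_k(J)|\ge t$.

There are fewer than $2ms$ pairs $(k,\sigma)$, so together they exclude fewer than $2^{m-1}$ sets. At least $2^{m-1}$ subsets of $[m]$ have size at least $m/2$. We can therefore fix a set $J$ with $|J|\ge m/2$ that is not excluded. Call $k$ *thin* if $|R_k(J)|<t$. Whenever $\alpha_k$ fits $(J,\sigma)$ for some $\sigma$, the index $k$ is thin.

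*Step 2: A basis for each $i$.* Fix $i\in[m]$. For $j_0\in J$, take $\sigma=i+j_0$. By (2), the restriction of $f^{J,\sigma}$ to $\{i\}\times J$ is the all-ones vector minus the unit vector at $j_0$. As $j_0$ ranges over $J$, these vectors span $\mathbb R^J$, because $|J|\ge2$.

Each $f^{J,\sigma}$ is a combination of vectors $\alpha_k$ with $k$ thin. Consequently there is a set $\mathcal B_i$ of $|J|$ thin indices whose vectors, restricted to $\{i\}\times J$, form a basis. Note that $i\in R_k(J)$ for every $k\in\mathcal B_i$.

*Step 3: Combining the bases.* We use a random ordering, as in the proof of the Caro–Wei bound [1]. Order $[m]$ uniformly at random. Retain a pair $(i,k)$ with $k\in\mathcal B_i$ if $i$ is the first element of $R_k(J)$ in this order. Each pair is retained with probability $1/|R_k(J)|>1/t$. So some order retains at least $m|J|/t\ge m^2/(2t)$ pairs. In a retained pair, $k$ determines $i$, so the retained indices $k$ are distinct.

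Their vectors are linearly independent. Otherwise, take a non-trivial dependency, and let $i$ be the first element in the order for which some retained pair $(i,k)$ has a non-zero coefficient. If $(i',k')$ is retained and $i'$ comes after $i$, then $i\notin R_{k'}(J)$, so $\alpha_{k'}$ vanishes on $\{i\}\times J$. Restricting the dependency to $\{i\}\times J$ thus gives a non-trivial dependency within the basis $\mathcal B_i$, a contradiction.

We conclude that $r+4m\ge m^2/(2t)$. □

**Corollary 1.** *For sufficiently large $n$ and all $n^3\le s\le2^{n/200}$, the least number of rows in a linearization of $W_n(G_0)$ with at most $s$ columns is $\Theta(n^2/\log s)$. In this range, $O(n^2/\log s)$ rows suffice for every fixed linear grammar.*

*Proof.* For large $n$ we have $\log(4ms)\le m/32$ and $\log(4ms)\le2\log s$. Theorem 2 then gives $r\ge m^2/(16\log s)$. For the upper bound, bring the grammar into normal form, assume $|P|\ge2$, and apply Theorem 1 with
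$$t=\left\lfloor\frac{\log\bigl(s/(|N|n^2)\bigr)}{\log|P|}\right\rfloor=\Theta(\log s).\qquad\square$$

## 5 The Parse Tree Polytope

A linearization that replaces IP-CF for all of its objectives must represent the And-node variables as well as the letters. We show that in this case a branching production can rule out the savings of Theorem 1.

Consider the grammar $S_0\to S_0S_0\mid a$. Number the gaps around the $n$ letters $0,\dots,n$, and regard them as the vertices of a convex polygon. The Or-node that generates letters $i+1,\dots,j$ is the *chord* $(i,j)$. The And-node that splits it at $h$ is the *triangle* $(i,h,j)$, with *base* $(i,j)$ and *sides* $(i,h)$ and $(h,j)$. Parse trees are then the triangulations of the polygon, whose linear programming description was studied in [7].

Let $T_n$ be the convex hull of their incidence vectors, with one coordinate per triangle. IP-CF linearizes $T_n$ with $n(n+1)/2$ rows. The proof below uses the principle, familiar from depth-robust graphs [9], that a sufficiently connected acyclic graph retains long paths after many of its nodes are deleted.

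**Theorem 3.** *For $n\ge6$, every linearization of $T_n$ with $r$ rows and $s$ columns has*
$$r\ \ge\ \frac{n^2}{2}-6\,n^{3/2}\sqrt{\log(s+1)}.$$
*In particular, if $s=2^{o(n)}$, then $r\ge(1-o(1))\,n(n+1)/2$.*

*Proof.* Let $\ell=\log(s+1)\ge1$. We may assume $\ell\le n$, since otherwise the bound is negative. Put $q=\lceil\sqrt{n\ell}\,\rceil$. Call a vertex a *hub* if it is a multiple of $q$ or equals $n$. Call a chord $(i,j)$ *inner* if $j-i>q$ and neither end is a hub. There are at most $n/q+2$ hubs, so the set $\Gamma$ of inner chords satisfies
$$|\Gamma|\ge n^2/2-n^2/q-2n-nq.\tag{3}$$

For a vector $x$ indexed by triangles, define $\Delta x\in\mathbb R^\Gamma$ as follows. Its entry at a chord is the sum of $x$ over the triangles with that side, minus the sum over the triangles with that base. An inner chord is neither the root nor a leaf of a parse tree, so $\Delta$ vanishes on $T_n$.

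Apply Lemma 1 to the coordinate functions of $T_n$. Its hypothesis holds: any two triangles miss one of the $n+1\ge7$ vertices, and the fan triangulation from that vertex contains neither. We obtain non-negative vectors $\alpha_k$ indexed by triangles.

The map $\Delta\circ\pi$ vanishes on $Q$, and hence on its affine hull $\{z\mid Mz=b\}$. By Lemma 1(a), the matrix with columns $\pm\Delta\alpha_k$, signed as in $\zeta_k$, annihilates the kernel of $M$. So the vectors $\Delta\alpha_k$ span a space $V$ of dimension at most $r$. Choose $K\subseteq\Gamma$ with $|K|=\dim V\le r$ such that the only vector of $V$ that vanishes on $K$ is zero.

Fix a vertex $i$ that is not a hub, and consecutive hubs $c<c'$ with $i<c$. Let
$$F:=\{j\mid c<j<c',\ (i,j)\in\Gamma\setminus K\}.$$
We claim that $|F|\le\ell$. Take any non-empty subset $F'=\{j_1<\dots<j_e\}$ of $F$, and put $j_0=c$ and $j_{e+1}=c'$. Build a triangulation $\tau$ that contains the triangles
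$$(i,j_p,j_{p+1}),\qquad p=0,\dots,e.\tag{4}$$
Complete it with a fan from $c$ on the vertices $i,\dots,c$, a fan from $c'$ on the vertices $0,\dots,i,c',\dots,n$, and arbitrary triangulations on each range $j_p,\dots,j_{p+1}$. All chords within these ranges have length at most $q$. So the only inner chords of $\tau$ are $(i,j_1),\dots,(i,j_e)$, and none of them belongs to $K$.

By Lemma 1(b), some $\alpha_k$ is supported on $\tau$ and is positive on the triangle $(i,j_0,j_1)$. The vector $\Delta\alpha_k$ is supported on the inner chords of $\tau$. It therefore vanishes on $K$, and so it is zero. At the chord $(i,j_p)$, this says that $\alpha_k$ takes equal values on $(i,j_{p-1},j_p)$ and $(i,j_p,j_{p+1})$. Thus $\alpha_k$ is positive on all the triangles (4).

It follows that $F'$ consists exactly of those $j\in F$ for which $(i,j)$ is a chord of some triangle in the support of $\alpha_k$. Different sets $F'$ therefore require different indices $k$. Hence $2^{|F|}-1\le s$, which proves the claim.

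For every inner chord $(i,j)$, the last hub before $j$ is greater than $i$. So each chord of $\Gamma\setminus K$ is counted in one of the sets $F$. There are at most $n(n/q+1)$ such sets, which gives $|\Gamma|-r\le n(n/q+1)\ell$. Together with (3),
$$r\ge\frac{n^2}2-\frac{n^2}q-\frac{n^2\ell}q-n\ell-n(q-1)-3n.$$
Each of the first four subtracted terms is at most $n\sqrt{n\ell}$, and $3n\le2n\sqrt{n\ell}$. □

With one column per triangulation, that is, with fewer than $4^n$ columns, a single row suffices. The number of rows thus stays asymptotically constant until the number of columns is exponential.

*Example 2.* The running example of [13] is the bracket grammar with productions $S_0\to AC\mid S_0S_0\mid BC$, $B\to AS_0$, $A\to[$, and $C\to\,]$. Take any linearization of its parse tree polytope for length $2n$. One additional row sets the total weight of the And-nodes for $S_0\to BC$ to zero. The remaining parse trees are the binary trees over $n$ copies of "[ ]", so the resulting face projects onto $T_n$. This grammar therefore also needs $\Omega(n^2)$ rows when there are $2^{o(n)}$ columns.

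## 6 Implication for Shift Scheduling Problems

We return to the two scheduling models. Let $\Omega$ be the set of legal shifts, let $a_{i\omega}$ indicate whether shift $\omega$ works in period $i$, and let $c_\omega$ be its cost. For a demand vector $d\ge0$, the linear relaxation of Dantzig's model has the value
$$\beta(d)=\min\Big\{\sum_{\omega\in\Omega}c_\omega x_\omega\ \Big|\ \sum_{\omega\in\Omega}a_{i\omega}x_\omega\ge d_i\ \ \forall i,\quad x\ge0\Big\}.$$
The grammar model that aggregates all employees into one flow has the same value [5]. A competing model need not describe individual shifts at all, so we require only that it return this value.

**Definition 3 (Equivalent Model).** *An* equivalent model *with $r$ rows and $s$ columns is a linear program*
$$\min\{c^Tz\mid Mz=b+Dd,\ l\le z\le u\},\qquad M\in\mathbb R^{r\times s},$$
*in which $M,D,b,c,l,u$ do not depend on $d$, and whose optimal value is $\beta(d)$ for every real $d\ge0$.*

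We use a horizon of $2n$ periods and a single work activity. The *mirror shifts* are obtained from the words of length $n$ in $L_{G_0}$ by the substitution
$$0\mapsto(\text{rest},\text{rest}),\qquad1\mapsto(\text{rest},\text{work}),\qquad\#\mapsto(\text{work},\text{rest}).$$
They are again given by a fixed linear grammar. The coverage vector of the shift obtained from $w$ is $y(w)$, where period $2p$ corresponds to $y_{p,1}$ and period $2p-1$ to $y_{p,\#}$.

Let work cost $1$ in odd periods and $0$ in even periods. Then costs are sums over the periods worked, as in [13, Corollary 1], and every shift costs $1$. Each period is covered by some shift, so $\beta(d)$ is finite.

**Corollary 2.** *For the mirror shifts with these costs, sufficiently large $n$, and all $n^3\le s\le2^{n/200}$, the least number of rows in an equivalent model with at most $s$ columns is $\Theta(n^2/\log s)$. For each fixed $0<\varepsilon\le1$, an equivalent model with $O(n^{2-\varepsilon})$ rows has $2^{\Omega(n^\varepsilon)}$ columns.*

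*Proof.* Let $X=\{d\ge0\mid\beta(d)\le1\}$. This polyhedron contains the coverage vector of every shift, and hence $W_n(G_0)$. It also satisfies (1). Indeed, each shift works at most two of the three periods in such an inequality, so their demands sum to at most $2\beta(d)$.

Given an equivalent model, treat $d\ge0$ as variables and add the row $c^Tz\le1$ with a slack variable. Projecting onto $d$ gives a linearization of $X$ with $r+1$ rows and $s+2n+1$ columns. By Theorem 2,
$$r+1\ \ge\ \frac{m^2}{4\log\bigl(4m(s+2n+1)\bigr)}-4m.$$
The first lower bound follows as in Corollary 1, and the second by solving for $s$.

For the upper bound, take the network of Theorem 1 with the parameter $t$ that Corollary 1 chooses for $s/2$ columns. Replace the unit supply by a non-negative variable, which is to be minimized, and add the $2n$ demand rows with their surplus variables. By flow decomposition, the optimal value is $\beta(d)$. The model has $O(n^2/\log s)$ rows and at most $s/2+2n+1\le s$ columns. □

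## 7 Conclusion

We determined the worst-case trade-off between rows and columns in exact linearizations of linear grammar constraints, up to constant factors, for $n^3\le s\le2^{n/200}$. The two models shown equivalent in [13] lie near its two ends. For the mirror shifts, a linear number of rows forces the exponentially many columns of Dantzig's model, and polynomial size forces the quadratically many rows of the grammar model, up to a logarithmic factor. With costs on And-nodes, the row count of IP-CF for $S_0\to S_0S_0\mid a$ is asymptotically optimal, including its leading constant, among all exact linearizations with $2^{o(n)}$ columns.

Two questions remain open. For non-linear grammars with costs on letters only, our results place the worst-case number of rows between $\Omega(n^2/\log s)$ and $O(n^2)$ in the range above, and we do not know where the truth lies. Our proofs also rely on exactness, so they do not exclude smaller models that approximate Dantzig's bound.
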